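# Trade-off Functions for Arbitrary Minibatch Algorithms: DP-SGD Is Optimal up to a Factor $\sqrt2$ in Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A small noise multiplier $\sigma$ harms DP-SGD with $M$ rounds per epoch in two known ways. Over $c^2M$ epochs its Gaussian-DP parameter $c\sqrt{e^{1/\sigma^2}-1}$ grows exponentially. Below $\sigma=1/\sqrt{2\ln M}$ even one epoch has no meaningful guarantee. We prove that in high dimension both effects are caused by minibatching itself.

Our non-asymptotic converse covers algorithms that estimate gradients from a limited number of gradient evaluations per round. Sampling may be adaptive, aggregation may be nonlinear, and noise may be non-Gaussian, data-dependent and correlated across rounds. With privacy measured by the Kullback–Leibler divergence of the trade-off function, no such algorithm improves on the per-round noise of DP-SGD by more than a factor $\sqrt2+o(1)$. Over many epochs the factor is at most $1.14$ at $\sigma=1$. The threshold $1/\sqrt{2\ln M}$ holds for all algorithms with its exact constant. It is also sharp for running sums, where we bound the trade-off function of the square-root mechanism in closed form, independently of $M$.

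## 1 Introduction

DP-SGD (Abadi et al., 2016) evaluates only a fraction $q$ of the gradients in each round. Its privacy analysis relies on the adversary not knowing which ones. The $f$-DP framework (Dong et al., 2022) describes the resulting guarantee by a trade-off function.

For random allocation with $M=1/q$ rounds per epoch and $E=c^2M$ epochs, van Dijk and Ertan (2026, Theorem 4.2) obtain the limiting guarantee $G_\mu$ with $\mu=c\sqrt{e^{1/\sigma^2}-1}$. Poisson subsampling has the same limit (Bu et al., 2020). A full-batch method with the same noise would have $\mu=c/\sigma$, so minibatching costs an exponential factor when $\sigma$ is small. Ertan and van Dijk (2026a) show that a single epoch already fails when $\sigma<1/\sqrt{2\ln M}$.

These results concern one recipe: sample independently of the data, sum the gradients, and add independent Gaussian noise. Each of these steps can be changed. We ask whether *any* algorithm with the same number of gradient evaluations and the same accuracy has a substantially better trade-off function.

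We show that none does. Consider an algorithm that runs for $n$ rounds, reads a fraction $q$ of the gradients in each, and is as accurate as DP-SGD with noise multiplier $\sigma$. Let $\kappa$ be the Kullback–Leibler (KL) divergence of its trade-off function, so that $\kappa=\mu^2/2$ for $G_\mu$. Up to the corrections stated in Theorem 3.1,

$$
\kappa\ \ge\ n\,\psi_q\Big(\frac1{2\sigma^2}\Big),\qquad\text{where}\quad \psi_q(x)=q\int_0^1\ln\frac{1-q+tqe^x}{1-q+tq}\,dt. \tag{1}
$$

Poisson DP-SGD has $\kappa\le n\,\psi_q(1/\sigma^2)$. The two bounds differ only by a factor $\sqrt2$ in $\sigma$, for all $n$, $q$ and $\sigma$.

Our contributions are the following.

1. **A converse for all algorithms** (Theorem 3.1). It holds for every linear workload, so it also applies to correlated-noise methods. It tolerates a failure probability $\delta=1/N$ for $N$ samples.
2. **The many-epoch coefficient** (Theorem 4.1). Every algorithm has $\mu\ge c\sqrt{\chi(\sigma)}$, for an explicit $\chi(\sigma)\ge e^{1/(2\sigma^2)}-1$. If the adversary is given the partial sums of the other samples and the batch size is unrestricted, then $e^{1/\sigma^2}-1$ is exactly optimal (Proposition 4.5).
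3. **The exact noise threshold** (Theorem 4.4). It equals $1/\sqrt{2\ln M}$ for all algorithms, both for per-round gradients and for running sums. The upper bound for running sums follows from a closed-form guarantee for the square-root mechanism (Theorem 4.3).

The proofs are in the appendix, which Appendix A outlines.

**Related work.** Earlier optimality results for subsampled training keep the Gaussian noise fixed (Dong and Özgür, 2026), or require each minibatch reply to be private (Menart and Nikolov, 2025). Classical fingerprinting bounds (Bun et al., 2014; Steinke and Ullman, 2016) cover all algorithms but do not count evaluations, so they give only the full-batch rate. Blocki et al. (2025) use fingerprinting to show that privacy can rule out sublinear time. To our knowledge, neither the exponential penalty nor the threshold constant was known for general algorithms. Appendix B gives details.

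## 2 Background: Minibatch Algorithms & $f$-DP

There are $N$ samples and $n$ rounds. Sample $i$ has a clipped gradient $g_{i,t}\in\mathbb R^D$ with $|g_{i,t}|\le1$ in round $t$. Fix an integer budget $1\le m<N$ and put $q=m/N$. Let $H\in\mathbb R^{n\times D}$ have rows

$$H_t=q\sum_{i=1}^Ng_{i,t}.$$

This is the full-batch gradient on the scale of a minibatch sum.

A *workload* is a nonzero matrix $A\in\mathbb R^{n\times n}$, and the task is to estimate $AH$. The choice $A=I$ asks for the gradient in every round. The lower-triangular all-ones matrix asks for running sums, as in DP-FTRL (Kairouz et al., 2021). With $\|A\|_*$ the nuclear norm, put

$$\gamma=\frac{\|A\|_*}{n},\qquad b=\frac{\|A\|_F}{\gamma\sqrt n}.$$

**Definition 2.1.** An *estimator with budget $m$* is a randomized algorithm that adaptively reads entries $g_{i,t}$, at most $m$ for each $t$, and outputs $O\in\mathbb R^{n\times D}$. It has *noise multiplier* $\sigma$ if, for every array of gradients,

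$$\mathbf E\|O-AH\|_F^2\le\sigma^2\gamma^2nD.$$

It is *unbiased* if $\mathbf E\,O=AH$ for every array.

For $A=I$ we have $\gamma=b=1$, and $\sigma^2$ is the mean squared error per round and coordinate. For DP-SGD with $m\ll\sigma^2D$, this is essentially the usual noise multiplier (Lemma E.1).

Neighboring datasets follow the zero-out convention: $d$ is obtained from $d'$ by setting all gradients of one sample to zero. We write $\mathcal M(d)$ for the law of the output.

The trade-off function $T(Q,P)(a)$ is the least Type II error among tests of $Q$ against $P$ with Type I error at most $a$. We use $G_\mu=T(N(0,1),N(\mu,1))$ and $f_{0,\delta}(a)=\max\{1-a-\delta,0\}$. The tensor product $\otimes$ denotes composition.

**Definition 2.2.** Let $0\le\delta<1$. An estimator is *$(\kappa,\delta)$-KL private* if there is a pair with $\mathrm{KL}(P\|Q)\le\kappa$ such that, for all neighbors,

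$$T(\mathcal M(d),\mathcal M(d'))\ge T(Q,P)\otimes f_{0,\delta}.$$

This requirement is weak. It follows from $G_\mu\otimes f_{0,\delta}$-DP with $\kappa=\mu^2/2$, and from $(\varepsilon,\delta)$-DP with $\kappa=\varepsilon$. For $\delta=0$ our converse uses only $\mathrm{KL}(\mathcal M(d')\|\mathcal M(d))\le\kappa$, so it also covers Rényi DP.

**Adversarial model.** Except in Proposition 4.5, the adversary knows the two datasets and sees only the output. It does not learn which entries were read. Our attacks use non-adaptive gradients, and they work even if the estimator may read the rounds in any order. The privacy guarantees we prove for specific mechanisms hold for adaptive gradients.

## 3 Main Theorem

Write $\nu=N(0,1)$, with distribution function $\Phi$, and let $Z\sim\nu$. Define

$$
\begin{aligned}
K_q(s)&=\inf\big\{\mathrm{KL}\big((1-q)\nu+qP\,\|\,\nu\big):\ P\text{ has mean }s\big\},\\
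\Pi_q(\sigma)&=\mathrm{KL}\big((1-q)\nu+qN(1/\sigma,1)\,\|\,\nu\big).
\end{aligned}
$$

Poisson DP-SGD with rate $q$ has $\kappa=n\,\Pi_q(\sigma)$ exactly.

**Theorem 3.1.** *Consider a $(\kappa,\delta)$-KL private estimator with budget $m\le D$ and noise multiplier $\sigma$, for any workload. Define $s_0$ in either of the following cases.*

*(a) If the estimator is unbiased, let*
$$s_0=\sqrt{\frac{D-1}{\sigma^2D+b^2qm}}.$$

*(b) For an arbitrary estimator, let $s_0=(1-5\eta)/\sigma$, where $\eta\in(0,1/5)$ satisfies*
$$\sigma\sqrt D\le\eta^2m,\qquad b^2qm\le\eta^2\sigma^2D,\qquad 2\ln N\le\eta^2D. \tag{2}$$

*Put $\Delta=\sqrt{8DN\delta+4m}\,/\,m$, and suppose that $s=s_0-\Delta>0$. Then*

$$
\kappa+\delta\ln\frac e\delta\ \ge\ n\,K_q(s)\ \ge\ n\,\psi_q\Big(\frac{s^2}2\Big)\ \ge\ n\,\Pi_q\Big(\frac{\sqrt2}{s}\Big). \tag{3}
$$

### 3.1 Interpretation

**DP-SGD is optimal up to $\sqrt2$.** In case (b) with $\delta\le1/N$, we have $\Delta\le\sqrt{12D}/m\le\eta/\sigma$. Hence $s\ge(1-6\eta)/\sigma$. The last term of (3) is then the privacy cost of Poisson DP-SGD with noise multiplier about $\sqrt2\,\sigma$.

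So for $A=I$, DP-SGD matches the KL privacy of any competing estimator with the same budget, using about $\sqrt2$ times its noise. This comparison takes no limit in $n$ or $q$.

**The hypotheses.** The first condition in (2) says that the error is small compared with the largest possible signal. Biased estimators need such a condition. For $A=I$ and $m\le\sigma\sqrt D$, the constant output $0$ has noise multiplier $\sigma$ and is perfectly private.

The second condition holds whenever the permitted error is much larger than the sampling error. Unbiased estimators need none of the conditions in (2).

**Why small batches leak.** An accurate estimate must correlate with the individual gradients. It cannot correlate with the independent part of a gradient that was never read. The whole correlation therefore falls on a fraction $q$ of the rounds.

In those rounds a standardized score has mean about $1/\sigma$. In all other rounds it is exactly standard normal. The estimator can shape the law of the score in the rounds it reads, and $K_q$ is the cost of its best choice.

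## 4 Asymptotic Analysis

Let $M\to\infty$ and $n=EM$. We work in the high-dimensional regime

$$
\begin{gathered}
q=\frac{1+\xi}M,\qquad 0<\xi\to0,\qquad \xi^2m\ge12\ln(nN),\\
m\le D,\qquad \sigma\sqrt D=o(m),\qquad b^2m=o(\sigma^2D).
\end{gathered}\tag{4}
$$

The slack $\xi$ leaves room for the random batch sizes of random allocation. For example, if $A=I$, $\sigma$ is fixed and $E\le M^2$, one can take $D=M$ and $m\approx D^{3/4}$.

Let $\tau_\sigma$ solve $\mathbf E[Z-\tau\mid Z>\tau]=\sigma$, and put

$$\chi(\sigma)=\frac{1-\sigma\tau_\sigma}{\sigma^2\,\Phi(-\tau_\sigma)}-1.$$

**Theorem 4.1.** *Assume (4), with $\sigma$ fixed and $E/M\to c^2$. Every $(\kappa,1/N)$-KL private estimator with noise multiplier $\sigma$ satisfies*

$$\liminf 2\kappa\ \ge\ c^2\chi(\sigma),\qquad\text{and}\qquad \chi(\sigma)\ge\max\big\{\sigma^{-2},\ e^{1/(2\sigma^2)}-1\big\}.$$

*In particular, a $G_\mu\otimes f_{0,1/N}$-DP guarantee requires $\liminf\mu\ge c\sqrt{\chi(\sigma)}$.*

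*For $A=I$, DP-SGD with random allocation attains noise multiplier $\sigma+o(1)$ with $2\kappa\le c^2(e^{1/\sigma^2}-1)+o(1)$.*

The same coefficient constrains $(\varepsilon,\delta)$-DP.

**Corollary 4.2.** *Assume (4), with $\sigma$ and $\varepsilon>0$ fixed. Suppose that $\Lambda=\ln(1/(N\delta))\to\infty$ and $\Lambda=o(M)$. Every $(\varepsilon,\delta)$-DP estimator with noise multiplier $\sigma$ satisfies*

$$\frac EM\,\chi(\sigma)\le(2+o(1))\,\frac{\varepsilon^2}{\Lambda}.$$

We next consider few epochs. Let $C$ be the $M\times M$ lower-triangular matrix with entries $C_{tj}=r_{t-j}$, where $r_k=\binom{2k}k4^{-k}$. Then $C^2$ is the running-sum workload.

The *square-root mechanism* (Fichtenberger et al., 2023) takes the matrix $S$ of minibatch sums and releases $C(CS+\sigma_0\mathbf Z)$, where $\mathbf Z$ has independent standard normal entries. Without amplification, a fixed guarantee requires $\sigma_0$ of order $\sqrt{\ln M}$.

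**Theorem 4.3.** *Run the square-root mechanism for one epoch with random allocation. Fix $\sigma_0$ and put $\beta=1/(2\pi\sigma_0^2)$. If $\beta<1$, then for every $M$ and all neighbors,*

$$T(\mathcal M(d),\mathcal M(d'))\ \ge\ G_{\sqrt{12\beta}}\otimes h_\beta,\qquad h_\beta(a)=\frac1{\Gamma(1-\beta)}\int_{-\ln(1-a)}^\infty x^{-\beta}e^{-x}\,dx.$$

*If $\beta>1$, there are neighbors whose trade-off function tends to $0$ on $(0,1]$ as $M\to\infty$.*

**Theorem 4.4.** *Assume that (4) holds with $\sigma=1/\sqrt{\ln M}$, and fix $\zeta\in(0,1)$.*

*(a) For every workload, a $(\kappa,1/N)$-KL private estimator with noise multiplier $(1-\zeta)/\sqrt{2\ln M}$ has $\kappa\ge(\zeta-o(1))\,E\ln M$.*

*(b) Fix any $\kappa>0$. For large $M$, noise multiplier $(1+\zeta)/\sqrt{2\ln M}$ is attained by a $(\kappa,1/N)$-KL private estimator in each of two cases: $A=I$ with $E=M^{o(1)}$, and running sums with $E=1$.*

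For running sums, $\gamma=(1+o(1))\ln M/\pi$. In this regime the least mean squared error over all one-epoch algorithms is therefore

$$(1+o(1))\,\frac{\ln M}{2\pi^2}$$

per round and coordinate, whatever the fixed value of $\kappa$.

**The adversary with partial sums.** Van Dijk and Ertan (2026) give the adversary, in every round, the sum of the other samples' gradients in the minibatch. Against this adversary the factor $\sqrt2$ disappears, provided the mechanism must work for arbitrarily large batches.

**Proposition 4.5.** *Fix $M\ge2$ and $E$. Suppose that for all $N$ and $D$ a mechanism draws a random allocation in each epoch and estimates the minibatch sums with $\mathbf E\|O-S\|_F^2\le\sigma^2nD$. Suppose that the output, together with the other samples' partial sums, has KL divergence at most $\kappa$ under $d'$ relative to $d$, for all neighbors. Then $\kappa\ge n\,\Pi_{1/M}(\sigma)$.*

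As $M\to\infty$ with $E/M\to c^2$, this bound tends to $c^2(e^{1/\sigma^2}-1)/2$. DP-SGD attains that value.

**Open problem.** For the standard adversary we do not determine the exact many-epoch coefficient. It lies between $\chi(\sigma)$ and $e^{1/\sigma^2}-1$.

## 5 Concrete Parameter Settings

### 5.1 Single-Epoch Regime ($E=1$)

Take $A=I$, $N=D=10^8$, $m=n=10^4$, $\delta=10^{-13}$ and $\sigma=0.2$. Full-batch training at this noise level is $G_{0.05}$-DP.

For an unbiased estimator, Theorem 3.1(a) gives $s>4.978$. Lemma C.2 then gives

$$\kappa\ge s^2/2-\ln10^4-1-\delta\ln(e/\delta)>2.17.$$

So no unbiased algorithm with this budget and accuracy is $G_2\otimes f_{0,\delta}$-DP.

### 5.2 Multiple Epochs

Table 1 evaluates Theorem 4.1. Its last column is the factor by which DP-SGD must increase $\sigma$ to reach the coefficient $\chi(\sigma)$. This bounds the gain available from any change of sampler, aggregation rule or noise distribution.

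| $\sigma$ | Full batch, $\sigma^{-2}$ | Any algorithm, at least $\chi(\sigma)$ | DP-SGD, $e^{1/\sigma^2}-1$ | Noise factor |
|---|---|---|---|---|
| 0.50 | 4.000 | 12.47 | 53.60 | 1.24 |
| 0.75 | 1.778 | 2.580 | 4.917 | 1.18 |
| 1.00 | 1.000 | 1.163 | 1.718 | 1.14 |
| 1.50 | 0.444 | 0.458 | 0.560 | 1.09 |
| 2.00 | 0.250 | 0.252 | 0.284 | 1.06 |

*Table 1: The coefficient $\mu^2/c^2$ over $E=c^2M$ epochs.*

## 6 Conclusion

In high dimension, the exponential small-noise penalty and the threshold $1/\sqrt{2\ln M}$ apply to every accurate algorithm with a minibatch budget. DP-SGD attains the threshold exactly, and it attains the penalty up to a factor $\sqrt2$ in noise.

Our bounds concern released gradient estimates for arbitrary gradient sequences. They are not bounds on excess risk. They leave room for gains from structure in the gradients, from public data, or from hiding the iterates.

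# Supplementary Materials

## A Appendix Outline

Appendix B discusses earlier work and credits the tools we use.

**The converse.** Appendix C solves the one-round problem that defines $K_q$. Appendix D turns its dual solution into an attack and proves Theorem 3.1.

**Matching mechanisms.** Appendix E fits the standard mechanisms into Definition 2.1. Appendix F proves Theorem 4.3.

**Consequences.** Appendix G proves Theorems 4.1 and 4.4 and Corollary 4.2. Appendix H proves Proposition 4.5.

Throughout we use the Donsker–Varadhan inequality $\mathbf E_PF\le\mathrm{KL}(P\|Q)+\ln\mathbf E_Qe^F$.

## B Related Work

**Random allocation.** Chua et al. (2025) and Feldman and Shenfeld (2025) identify the dominating pair for DP-SGD with random allocation. Van Dijk and Ertan (2026) and Ertan and van Dijk (2026a,b) analyze that pair in closed form. Dong and Özgür (2026) compare samplers under Gaussian noise, in the limits of small and large $\sigma$. Our converse leaves both the sampler and the noise unrestricted.

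**Lower bounds for general mechanisms.** The correlation estimate in Appendix D.2 is the Gaussian form of the fingerprinting lemma (Bun et al., 2014; Dwork et al., 2015; Cai et al., 2021). The duplication argument for Corollary 4.2 is due to Steinke and Ullman (2016). The nuclear norm appears as a lower bound for matrix mechanisms in Li and Miklau (2013). Definition 2.2 is modeled on approximate concentrated DP (Bun and Steinke, 2016).

Nikolov and Tang (2024) study the optimality of Gaussian noise for unbiased estimation without a budget. Takagi and Liew (2026) study optimal local randomizers in the shuffle model. Blocki et al. (2025) and Menart and Nikolov (2025) are closest to us in combining privacy with a limit on data access. Our additional step is to use the exact law of the scores in unread rounds and to optimize the test against it.

**Correlated noise.** Choquette-Choo et al. (2024) show that shuffling removes the dependence on the horizon from the noise per node of the binary tree mechanism. Choquette-Choo et al. (2025), Schuchardt and Kalinin (2026), and McKenna and Ganesh (2026) study matrix mechanisms under random allocation. Bairaktari et al. (2026) and Harrison and Leeman (2026) prove lower bounds for running sums without amplification. Theorem 4.3 rests on Kahane's inequality and on a formula conjectured by Fyodorov and Bouchaud (2008) and proved by Remy (2020).

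## C The One-Round Problem

For $\theta>0$, let $\tau=\tau(\theta)$ solve

$$\mathbf Ee^{\theta(Z-\tau)_+}=\frac1{1-q}.$$

The left side decreases continuously in $\tau$ from $\infty$ to $1$, and it increases in $\theta$. So $\tau(\theta)$ is well defined, continuous and increasing. Put

$$
\begin{aligned}
F_\theta(z)&=\ln(1-q)+\theta(z-\tau)_+, & \ell_0(\theta)&=\mathbf EF_\theta(Z),\\
\ell_1(\theta)&=\ln(1-q)-\theta\tau, & \Psi(\theta)&=-(1-q)\ell_0(\theta)-q\ell_1(\theta).
\end{aligned}
$$

At $\theta=0$ we set all four to zero.

**Lemma C.1.**

*(i) We have $\mathbf Ee^{F_\theta(Z)}=1$, $\ \ell_1\le\ell_0\le0$, and $\theta z+\ell_1\le F_\theta(z)\le\theta|z|$.*

*(ii) For $s>0$, $\ K_q(s)=\max_{\theta>0}\{q\theta s-\Psi(\theta)\}$.*

*(iii) We have $0\le\Psi(\theta)\le\theta^2$, and $x\mapsto\Psi(\sqrt x)$ is concave on $[0,\infty)$.*

*Proof.* (i) The first identity is the definition of $\tau$, and Jensen's inequality gives $\ell_0\le0$. The other claims follow from $F_\theta(z)=\max\{\ln(1-q),\ \theta z+\ell_1\}$.

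(ii) Let $P$ have mean $s$. By Donsker–Varadhan and (i),

$$\mathrm{KL}\big((1-q)\nu+qP\,\|\,\nu\big)\ \ge\ (1-q)\ell_0+q\,\mathbf E_PF_\theta\ \ge\ q\theta s-\Psi(\theta). \tag{5}$$

Let $P_\theta$ have density $(e^{F_\theta}-(1-q))/q$ with respect to $\nu$. This is a probability measure supported on $z\ge\tau$, and the mixture has density $e^{F_\theta}$. Hence both inequalities in (5) are equalities for $P_\theta$.

Gaussian integration by parts gives the mean of $P_\theta$:

$$s(\theta)=\frac1q\,\mathbf E\big[Ze^{F_\theta(Z)}\big]=\frac\theta q\,\mathbf E\big[1_{Z>\tau}\,e^{F_\theta(Z)}\big]=\frac\theta q\big(1-(1-q)\Phi(\tau)\big).$$

This function is continuous and lies between $\theta$ and $\theta/q$. It therefore takes every positive value, which proves (ii).

(iii) By (i), $\Psi\ge0$. Also $\Psi(\theta)=q\theta s(\theta)-K_q(s(\theta))\le\theta^2$. Applying (5) to $P_\theta$ with another parameter $\theta'$ gives

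$$\Psi(\theta')\ge\Psi(\theta)+q\,s(\theta)(\theta'-\theta).$$

Since $s(\cdot)$ is continuous, $\Psi'(\theta)=q\,s(\theta)$. The derivative of $\Psi(\sqrt x)$ is thus $\frac12\big(1-(1-q)\Phi(\tau(\sqrt x))\big)$, which decreases in $x$. $\square$

**Lemma C.2.** *The function $\psi_q$ is increasing, and $\psi_q(x)\ge q(x+\ln q-1)$. For $s>0$,*

$$K_q(s)\ge\psi_q(s^2/2)\ge\Pi_q(\sqrt2/s).$$

*Proof.* Formula (1) shows that $\psi_q(x)$ is increasing and convex in $x$, and concave in $e^x$. Its integrand is at least $\ln(tqe^x)$, which gives the first bound.

Let $\phi(y)=(1-q+qy)\ln(1-q+qy)$. For $y>0$,

$$\frac{\phi(y)-\phi(0)}y=\int_0^1\phi'(ty)\,dt=q+q\int_0^1\ln(1-q+tqy)\,dt.$$

Subtract the same identity at $y=1$ and use $\phi(1)=0$. This gives $\phi(y)=y\,\psi_q(\ln y)+\phi(0)(1-y)$. So if $P$ has density $p$ with respect to $\nu$, then

$$\mathrm{KL}\big((1-q)\nu+qP\,\|\,\nu\big)=\mathbf E_\nu\phi(p)=\mathbf E_P\,\psi_q(\ln p).$$

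By Jensen's inequality, this lies between $\psi_q(\mathrm{KL}(P\|\nu))$ and $\psi_q(\ln\mathbf E_Pp)$.

If $P$ has mean $s$, then $\mathrm{KL}(P\|\nu)\ge s^2/2$ by Donsker–Varadhan with $F(z)=sz$. If $P=N(s/\sqrt2,1)$, then $\ln\mathbf E_Pp=s^2/2$. These two facts give the claim. $\square$

**Lemma C.3.** *If $q\to0$ and $s\to1/\sigma$, then $\liminf K_q(s)/q^2\ge\chi(\sigma)/2$. Moreover, $\chi(\sigma)\ge\max\{\sigma^{-2},e^{1/(2\sigma^2)}-1\}$.*

*Proof.* The Gaussian mean excess decreases continuously from $\infty$ to $0$, so $\tau=\tau_\sigma$ is well defined. Let

$$p(z)=\frac{(z-\tau)_+}{\sigma\,\Phi(-\tau)}.$$

Then $\mathbf Ep(Z)=1$, and integration by parts gives $\mathbf E[Zp(Z)]=1/\sigma$. Therefore

$$\mathbf Ep(Z)^2=\frac{1/\sigma-\tau}{\sigma\,\Phi(-\tau)}=1+\chi(\sigma).$$

Every $P$ with mean $s$ satisfies $\mathbf E_Pp\ge(s-\tau)/(\sigma\Phi(-\tau))=1+\chi+o(1)$. Donsker–Varadhan with $F=qp$ gives

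$$K_q(s)\ge q+q^2(\chi+o(1))-\ln\mathbf Ee^{qp(Z)}=q^2(\chi/2+o(1)).$$

Finally, $p\nu$ is a probability measure with mean $1/\sigma$. Cauchy–Schwarz gives $\chi\ge\sigma^{-2}$. Jensen's inequality gives $\ln(1+\chi)\ge\mathrm{KL}(p\nu\|\nu)\ge1/(2\sigma^2)$. $\square$

## D Proof of Theorem 3.1

By Lemma C.2, only the first inequality of (3) remains to be proved.

Multiply $A$ and the output on the left by the orthogonal matrix from the polar decomposition of $A$, and divide both by $\gamma$. This preserves privacy, unbiasedness and the noise multiplier. We may therefore assume

$$\operatorname{tr}A=n,\qquad\|A\|_F^2=b^2n,\qquad\mathbf E\|O-AH\|_F^2\le\sigma^2nD.$$

Let $\vartheta_t$ and $u_{i,t}$ be independent $N(0,I_D)$ vectors, and let $V$ be the matrix with rows $V_t=\sum_iu_{i,t}$. For a random matrix write $\|X\|=(\mathbf E\|X\|_F^2)^{1/2}$.

### D.1 From Correlation to Privacy Loss

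**Proposition D.1.** *Suppose that each $g_{i,t}$ is a function of $(\vartheta_t,u_{i,t})$. Let $Y\in\mathbb R^{n\times D}$ be a function of $(O,\vartheta)$ with $0<\|Y\|<\infty$ and*

$$\mathbf E\langle V,Y\rangle\ge s_0\,m\sqrt n\,\|Y\|. \tag{6}$$

*If $s_0>\Delta$, then $\kappa+\delta\ln(e/\delta)\ge nK_q(s_0-\Delta)$.*

*Proof.* Fix $\theta>0$, and define

$$\lambda=\frac{\theta\sqrt n}{\|Y\|},\qquad\theta_t=\lambda|Y_t|,\qquad Z_{i,t}=\Big\langle u_{i,t},\frac{Y_t}{|Y_t|}\Big\rangle,\qquad L_i=\sum_{t=1}^nF_{\theta_t}(Z_{i,t}).$$

If $Y_t=0$, use a fixed unit vector in place of $Y_t/|Y_t|$. Note that $\sum_t\mathbf E\theta_t^2=n\theta^2$. All terms below are integrable by Lemma C.1.

*Step 1: unread entries.* Let $R_t$ be the set of samples read for round $t$. Let $\mathcal F$ be generated by $\vartheta$, the estimator's coins, the sets $R_t$, and the vectors $u_{i,t}$ with $i\in R_t$.

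We may generate each $u_{i,t}$ when its entry is first read, and generate the remaining vectors after the run. This has two consequences.

- The matrix $Y$ is $\mathcal F$-measurable. Given $\mathcal F$, the unread $u_{i,t}$ are independent $N(0,I_D)$ vectors.
- The vectors read for round $t$ are the first rows of an $m\times D$ standard Gaussian matrix $U_t$.

*Step 2: the statistics are large on average.* By Step 1, an unread entry contributes $\ell_0(\theta_t)$ to the conditional mean of $L_i$. It contributes $0$ to the conditional mean of $\langle V,Y\rangle$. A read entry contributes at least $\lambda\langle u_{i,t},Y_t\rangle+\ell_1(\theta_t)$ to $L_i$.

Since $|R_t|\le qN$ and $\ell_1\le\ell_0$, it follows that

$$\sum_i\mathbf EL_i\ \ge\ \lambda\,\mathbf E\langle V,Y\rangle-N\sum_t\mathbf E\Psi(\theta_t).$$

Lemma C.1(iii) and Jensen's inequality give $\sum_t\mathbf E\Psi(\theta_t)\le n\Psi(\theta)$. With (6),

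$$\frac1N\sum_i\mathbf EL_i\ \ge\ n\big(q\theta s_0-\Psi(\theta)\big). \tag{7}$$

*Step 3: privacy.* Let $\mathbb P$ be the law of $(\vartheta,u,O)$. Let $\mathbb Q_i$ be its law when the estimator runs with sample $i$ zeroed out. We regard $L_i$ as the same function of $(\vartheta,u,O)$ under both laws.

Under $\mathbb Q_i$, the vectors $u_{i,1},\dots,u_{i,n}$ are independent of $(O,\vartheta)$. Hence $\mathbf E_{\mathbb Q_i}e^{L_i}=1$.

The trade-off bound of Definition 2.2 holds for each value of $(\vartheta,u)$. By convexity it holds for the pair $(\mathbb Q_i,\mathbb P)$. By Blackwell's theorem (Dong et al., 2022, Theorem 2.10), this pair is a post-processing of the dominating pair. Therefore

$$\mathbb P=(1-\delta)P'+\delta P'',\qquad\mathbb Q_i=(1-\delta)Q'+\delta Q'',\qquad\mathrm{KL}(P'\|Q')\le\kappa.$$

Let $w_i\in[0,1]$ be the density of $\delta P''$ with respect to $\mathbb P$, so that $\mathbf Ew_i=\delta$. Since $\mathbf E_{Q'}e^{L_i}\le1/(1-\delta)$, Donsker–Varadhan gives

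$$\mathbf E[(1-w_i)L_i]\le(1-\delta)\Big(\kappa+\ln\frac1{1-\delta}\Big)\le\kappa+\delta. \tag{8}$$

*Step 4: the exceptional part.* This part vanishes if $\delta=0$. Otherwise split $L_i=L_i^{\rm unread}+L_i^{\rm read}$ according to whether $i\in R_t$.

Step 1 gives $\mathbf E\exp(L_i^{\rm unread})=1$. Apply Jensen's inequality under the density $w_i/\delta\le1/\delta$ to obtain

$$\mathbf E\big[w_iL_i^{\rm unread}\big]\le\delta\ln(1/\delta). \tag{9}$$

Put $k_t=\sum_{i\in R_t}w_i^2$. Then $k_t\le m$ and $\mathbf Ek_t\le N\delta$. The bound $F_\theta(z)\le\theta|z|$ and Cauchy–Schwarz give

$$\sum_iw_iL_i^{\rm read}\le\sum_t\theta_t\,\|U_t\|_{\rm op}\sqrt{k_t}.$$

We have $\mathbf P(\|U_t\|_{\rm op}>\sqrt D+\sqrt m+y)\le e^{-y^2/2}$ for $y\ge0$ (Davidson and Szarek, 2001). Since $m\le D$, this gives $\|U_t\|_{\rm op}\le2\sqrt D+y_t$ with $\mathbf Ey_t^2\le2$. Hence

$$\mathbf E\big[\|U_t\|_{\rm op}^2k_t\big]\le8DN\delta+4m=m^2\Delta^2.$$

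A second application of Cauchy–Schwarz yields

$$\frac1N\sum_i\mathbf E\big[w_iL_i^{\rm read}\big]\le nq\theta\Delta. \tag{10}$$

Combining (7)–(10) gives $\kappa+\delta\ln(e/\delta)\ge n\big(q\theta(s_0-\Delta)-\Psi(\theta)\big)$. Now maximize over $\theta$ using Lemma C.1(ii). $\square$

### D.2 From Accuracy to Correlation

It remains to verify (6). We use the following fact. If $X$ has i.i.d. centered rows, then $\|AX\|^2=b^2n\,\mathbf E|X_1|^2$.

**Case (a).** Take $g_{i,t}=u_{i,t}/|u_{i,t}|$ and $Y=O$. The Gaussian Poincaré inequality gives $\mathbf E|u_{i,t}|\ge\sqrt{D-1}$. By unbiasedness,

$$\mathbf E\langle V,Y\rangle=\mathbf E\langle V,AH\rangle=m\operatorname{tr}(A)\,\mathbf E|u_{1,1}|\ge mn\sqrt{D-1}.$$

Also $\|Y\|^2=\|O-AH\|^2+\|AH\|^2\le n(\sigma^2D+b^2qm)$. This proves (6).

**Case (b).** Put $r=\sqrt{1-2\eta}$, and take

$$x_{i,t}=\frac{\eta\vartheta_t+r\,u_{i,t}}{\sqrt D},\qquad g_{i,t}=\frac{x_{i,t}}{\max\{1,|x_{i,t}|\}}.$$

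Each $x_{i,t}$ has law $N(0,(1-\eta)^2I_D/D)$. Gaussian concentration gives $\mathbf P(|x_{i,t}|>1+y)\le e^{-D(\eta+y)^2/2}$ for $y\ge0$. By (2),

$$\mathbf E|x_{i,t}-g_{i,t}|^2\le\frac2De^{-D\eta^2/2}\le\frac1N.$$

Let $X_t=q\sum_ix_{i,t}$. The rows of $X-H$ are i.i.d. and centered, with second moment at most $m^2/N=qm$. By (2) again, $\|A(X-H)\|\le\eta\sigma\sqrt{nD}$. So $W=O-AX$ satisfies

$$\|W\|\le(1+\eta)\sigma\sqrt{nD}.$$

Define

$$Y=O-\frac{m\eta}{\sqrt D}A\vartheta=W+\frac{qr}{\sqrt D}AV.$$

The last term has squared norm at most $b^2nqm$. Hence

$$\|Y\|\le(1+2\eta)\sigma\sqrt{nD}. \tag{11}$$

We next bound $\mathbf E\langle V,W\rangle$. The deviations of the $x_{i,t}$ from their average over $i$ are independent of $(\vartheta,V)$. So $\mathbf E[V_t\mid x]$ is the Gaussian regression of $V_t$ on $N\eta\vartheta_t+rV_t$. Each of its coordinates has variance

$$\frac{r^2N^2}{N^2\eta^2+r^2N}\le\frac{r^2}{\eta^2}.$$

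The matrix $W$ depends only on $x$ and the estimator's coins. Therefore

$$|\mathbf E\langle V,W\rangle|\le\big\|\mathbf E[V\mid x]\big\|\,\|W\|\le\frac r\eta(1+\eta)\,\sigma nD\le2\eta r\,mn\sqrt D.$$

Since $\mathbf E\langle V,AV\rangle=NDn$, we conclude that

$$\mathbf E\langle V,Y\rangle\ge r(1-2\eta)\,mn\sqrt D\ge(1-3\eta)\,mn\sqrt D.$$

Together with (11) and $(1-3\eta)/(1+2\eta)\ge1-5\eta$, this proves (6). Proposition D.1 completes the proof of Theorem 3.1. $\square$

## E Standard Mechanisms as Estimators

**Dominating pair.** We use Lemma 4.5 of Choquette-Choo et al. (2024), in the form applied in Lemma 3.2 of Choquette-Choo et al. (2025).

Suppose that samples choose their sets of rounds independently, and that $C'S+\mathbf Z$ is released row by row. Here $C'$ has nonnegative entries, and each row involves only completed rounds. Let $c_t$ be the columns of $C'$, and let $J$ be the random set of rounds of one sample. Then the trade-off function is at least

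$$T\Big(N(0,I),\ \mathbf E_J\,N\big(\textstyle\sum_{t\in J}c_t,\ I\big)\Big). \tag{12}$$

This holds for adaptive gradients, and conditionally on the rounds chosen by the other samples.

**Lemma E.1.** *Let $0<\xi\le1$ and $\xi^2m\ge12\ln(nN)$. Consider such a mechanism with Poisson sampling or random allocation at rate $q/(1+\xi)$. Suppose that it outputs $AS$ plus independent centered noise of average variance $\rho^2$ per entry, and that the pair in (12) has KL divergence $\kappa$.*

*Truncate each batch to $m$ samples and multiply the output by $1+\xi$. The result is a $(\kappa,1/N)$-KL private estimator with budget $m$ and noise multiplier*

$$(1+\xi)\sqrt{\rho^2/\gamma^2+4b^2m/D}.$$

*Proof.* By the Chernoff bound, a given batch has at least $m$ members with probability at most $e^{-\xi^2m/6}\le(nN)^{-2}$. So with probability at least $1-1/N$, the other samples leave a free place in every round. This event has the same probability under both datasets. On it nothing is truncated and (12) applies, which proves privacy.

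Before truncation, independence across samples gives $\mathbf E\|A(S-H/(1+\xi))\|_F^2\le m\|A\|_F^2$. Truncation changes $S$ by a matrix with expected squared Frobenius norm at most $nN^2(nN)^{-2}\le1$. The two errors together contribute at most $4m\|A\|_F^2=4mb^2\gamma^2n$. $\square$

## F The Square-Root Mechanism

We use two published results.

**Kahane's inequality** (Kahane, 1985). Let $X$ and $X'$ be centered Gaussian fields on $[0,1]$ with bounded, piecewise continuous covariances. Suppose that the covariance of $X$ is pointwise at most that of $X'$. Then for every convex $\phi$ of at most polynomial growth,

$$\mathbf E\,\phi\Big(\int_0^1e^{X-\mathbf EX^2/2}\Big)\le\mathbf E\,\phi\Big(\int_0^1e^{X'-\mathbf EX'^2/2}\Big).$$

**The Fyodorov–Bouchaud formula** (Remy, 2020, Theorem 1.1). Let $\Xi$ be the Gaussian field on $\mathbb R/\mathbb Z$ with covariance $-2\ln|e^{2\pi\mathrm ix}-e^{2\pi\mathrm iy}|$. Let $\Xi_\epsilon$ be its smooth mollification over an interval of length $\epsilon$. For $0<\beta<1$, the integral

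$$\int_0^1e^{\sqrt\beta\,\Xi_\epsilon-\beta\mathbf E\Xi_\epsilon^2/2}$$

converges in probability as $\epsilon\to0$. The limit has the law of $\mathcal E^{-\beta}/\Gamma(1-\beta)$, where $\mathcal E$ is standard exponential.

*Proof of Theorem 4.3.* Let $c_j$ be the columns of $C$, and let $z\sim N(0,I_M)$. Under the null, the likelihood ratio of the pair (12) is

$$\mathcal L_M=\int_0^1e^{X-\mathbf EX^2/2},\qquad X(x)=\frac{\langle c_j,z\rangle}{\sigma_0}\quad\text{for }\frac{j-1}M<x\le\frac jM.$$

Put $l=|i-j|$. We have $r_k\le1/\sqrt{\pi k}$ for $k\ge1$, and $x\mapsto1/\sqrt{x(x+l)}$ is convex. Hence

$$
\pi\langle c_i,c_j\rangle\le\pi r_l+\int_{1/2}^{M-l}\frac{dx}{\sqrt{x(x+l)}}
\le\pi r_l+\ln\frac{4M}{\big(\sqrt{1/2}+\sqrt{l+1/2}\big)^2}
\le\ln\frac{47M}{l+1}.
$$

The last step uses $2e^\pi<47$ for $l=0$. For $l\ge1$ it uses $r_l\le1/2$ and $4e^{\pi/2}<47$. So the covariance of $X$ between cells $i$ and $j$ is at most $2\beta\ln\frac{47M}{l+1}$.

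Let $X'=\sqrt\beta\,\Xi_\epsilon+\sqrt{12\beta}\,Z$, with $Z$ independent of $\Xi$ and $\epsilon\le1/(3M)$. Its covariance between the same cells is at least

$$2\beta\ln\frac{e^6}{2\pi\big((l+1)/M+\epsilon\big)}\ \ge\ 2\beta\ln\frac{48M}{l+1}.$$

Suppose that $\beta<1$. Apply Kahane's inequality with $\phi(y)=(\lambda-y)_+$, for each $\lambda>0$, and let $\epsilon\to0$. This gives $\mathbf E\phi(\mathcal L_M)\le\mathbf E\phi(\mathcal L)$, where

$$\mathcal L=e^{\sqrt{12\beta}\,Z-6\beta}\,\frac{\mathcal E^{-\beta}}{\Gamma(1-\beta)}. \tag{13}$$

Both variables have mean one, so $\mathcal L$ dominates $\mathcal L_M$ in convex order. Convex order of likelihood ratios orders all hockey-stick divergences, and hence the trade-off functions.

The first factor of (13) is the likelihood ratio for $G_{\sqrt{12\beta}}$. The second is the likelihood ratio of $\mathrm{Gamma}(1-\beta)$ to $\mathrm{Gamma}(1)$. The optimal test for that pair rejects small values, which gives $h_\beta$. This proves the first claim.

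Now suppose that $\beta>1$. Give the differing sample a constant unit gradient, and all other samples zero gradients. The adversary can compute $y=c_j+\sigma_0z$ under $d'$, with $j$ uniform, and $y=\sigma_0z$ under $d$. Reject when

$$\max_i\frac{\langle c_i,y\rangle}{\sigma_0|c_i|}>\sqrt{2\ln M}.$$

The Type I error tends to $0$ by a union bound. For $j\le M-M/\ln M$ we have $|c_j|^2/\sigma_0^2=(2\beta+o(1))\ln M$. So the Type II error also tends to $0$. $\square$

## G Proofs of the Asymptotic Results

Under (4), condition (2) holds with some $\eta\to0$. For $\delta\le1/N$ we have $\Delta\le\sqrt{12D}/m=o(1/\sigma)$. Theorem 3.1 therefore applies with $s=(1-o(1))/\sigma$.

*Proof of Theorem 4.1.* Since $nq^2\to c^2$, the lower bound follows from (3) and Lemma C.3.

For DP-SGD with random allocation, the one-epoch likelihood ratio $\bar Y$ of (12) is the average of $M$ independent copies of $e^{Z/\sigma-1/(2\sigma^2)}$. Use the inequality $y\ln y\le(y-1)+(y-1)^2/2+|y-1|^3$ and the bound $\mathbf E(\bar Y-1)^4=O(M^{-2})$. They give

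$$\mathbf E[\bar Y\ln\bar Y]\le\frac{e^{1/\sigma^2}-1}{2M}+O(M^{-3/2}).$$

KL divergence adds over independent epochs, and Lemma E.1 completes the proof. $\square$

*Proof of Corollary 4.2.* Let $k=\lfloor\Lambda/\varepsilon\rfloor$ and $N'=\lfloor N/k\rfloor$. Given $N'$ samples, run the estimator on $k$ copies of each, padded with zero samples.

After rescaling by $1+o(1)$, this is an estimator with budget $m$ and noise multiplier $(1+o(1))\sigma$. Its rate is $q'=m/N'=(1+o(1))kq$, which tends to $0$. By group privacy it is $(k\varepsilon,\delta')$-DP with $\delta'\le ke^{k\varepsilon}\delta\le1/N'$. Theorem 3.1 and Lemma C.3 give

$$k\varepsilon+1\ge(1-o(1))\,nk^2q^2\chi(\sigma)/2.$$

Now substitute $k=(1+o(1))\Lambda/\varepsilon$ and $nq^2=(1+o(1))E/M$. $\square$

*Proof of Theorem 4.4.* (a) For large $M$ we have $s^2/2\ge(1+\zeta)\ln M$. By (3) and Lemma C.2,

$$\kappa+1\ge nq\,(s^2/2+\ln q-1)\ge E\,(\zeta\ln M-1).$$

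(b) *The case $A=I$.* Fix $\alpha\in(0,1/2)$. Run DP-SGD with random allocation and $\sigma_0^{-2}=2(1-2\alpha)\ln M$.

Under $d'$, one summand of $\bar Y$ is $e^X$ with $X\sim N(\sigma_0^{-2}/2,\sigma_0^{-2})$, and the others have mean one. Apply Jensen's inequality to those others, and then use $\ln(1+y)\le y^\alpha/\alpha$. The KL divergence per epoch is at most

$$\mathbf E\ln(1+e^X/M)\le\alpha^{-1}M^{-\alpha}e^{\alpha(1+\alpha)/(2\sigma_0^2)}\le\alpha^{-1}M^{-\alpha^2}.$$

The total over $E=M^{o(1)}$ epochs tends to $0$. Choose $\alpha$ small and apply Lemma E.1.

*Running sums.* The singular values of $A$ are $1/\big(2\sin\frac{(2j-1)\pi}{4M+2}\big)$ for $1\le j\le M$. Hence $\gamma=(1+o(1))\ln M/\pi$.

Fix $\beta<1$ and split the epoch into $R$ consecutive blocks, with lengths $p_1M,\dots,p_RM$ and $p_j\le2/R$. In each block run the square-root mechanism with $\sigma_0^2=1/(2\pi\beta)$. Also release each block total with noise of variance $1$.

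Estimate a running sum by adding the earlier block totals to the estimate within the current block. The noise variance is at most

$$\rho^2=R+\sigma_0^2\sum_{k<M}r_k^2=(1+o(1))\,\frac{\ln M}{2\pi^2\beta}.$$

So $\rho^2/\gamma^2=(1+o(1))/(2\beta\ln M)$.

The likelihood ratio of (12) is $\sum_jp_j\mathcal L^{(j)}$, with independent terms $\mathcal L^{(j)}$ of mean one. By Appendix F, each term is dominated in convex order by (13) times an independent factor $e^{Z'-1/2}$, where $Z'\sim\nu$.

Fix $1<\alpha<\min\{2,1/\beta\}$. Then $\mathbf E|\mathcal L^{(j)}-1|^\alpha\le c_\beta$, for a constant independent of $M$ and $R$. For independent centered $X_j$ we have $\mathbf E|\sum_jX_j|^\alpha\le2\sum_j\mathbf E|X_j|^\alpha$ (von Bahr and Esseen, 1965). Therefore

$$\mathbf E\Big|\sum_jp_j\mathcal L^{(j)}-1\Big|^\alpha\le2c_\beta\,(2/R)^{\alpha-1}.$$

Since $y\ln y-(y-1)=O_\alpha(|y-1|^\alpha)$ on $[0,\infty)$, the KL divergence is $O(R^{1-\alpha})$ uniformly in $M$. Choose $\beta$ close to $1$, then $R$ large, and apply Lemma E.1. $\square$

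## H The Adversary with Partial Sums

*Proof of Proposition 4.5.* Let the $g_{i,t}$ be independent and uniform on the unit sphere, and choose the differing sample $i$ uniformly. Write $g_t=g_{i,t}$, and let $B_t$ indicate whether $i$ is in batch $t$. Let $Y$ be the output minus the partial sums of the other samples.

Under $d$, $Y$ is independent of $(g_t)_t$. Under $d'$, we have $Y_t=W_t+B_tg_t$ with $W=O-S$. Write $\mathrm I$ for mutual information under $d'$. Convexity of KL, data processing, and independence of the $g_t$ give

$$\kappa\ge\mathrm I\big(Y;(g_t)_t\big)\ge\sum_t\mathrm I(W_t+B_tg_t;\,g_t). \tag{14}$$

*The limit $N\to\infty$.* Fix $D$. The second-moment bound makes $W$ tight, so we pass to a subsequence on which it converges in law. For bounded continuous $\phi$ and $\phi'$,

$$\mathbf E\big[\phi(W_t)\,\phi'(B_t,g_t)\big]=\mathbf E\Big[\phi(W_t)\,\frac1N\sum_j\phi'(B_{j,t},g_{j,t})\Big],$$

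where $B_{j,t}$ is the batch indicator of sample $j$. The average is over i.i.d. terms and converges to its mean. So in the limit $W_t$, $B_t$ and $g_t$ are independent, and $B_t$ is Bernoulli with parameter $q=1/M$. The moment bound and (14) persist, by Fatou's lemma and lower semicontinuity.

*The limit $D\to\infty$.* Pass to a subsequence on which each $|W_t|^2/D$ converges in law, say to $v_t$. Then $\sum_t\mathbf Ev_t\le n\sigma^2$.

We use the asymptotic normality of random projections (Diaconis and Freedman, 1984), which here follows by writing $g_t$ as a normalized Gaussian vector. Under the joint law of $(Y_t,g_t)$, the pair $(|Y_t|^2/D,\langle g_t,Y_t\rangle)$ converges to $(v_t,\ \sqrt{v_t}Z+B_t)$. Under the product of the marginals it converges to $(v_t,\ \sqrt{v_t}Z)$. Data processing and lower semicontinuity give

$$\kappa\ge\sum_t\mathbf E\,\Pi_q(\sqrt{v_t}),\qquad\text{with }\Pi_q(0)=\infty.$$

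*Convexity.* With $y=1/v$,

$$\Pi_q(\sqrt v)=qy/2-\mathrm I(B_t;\sqrt y\,B_t+Z).$$

The mutual information is concave in $y$, with derivative half the minimum mean squared error (Guo et al., 2005). That derivative is at most $q/2$. So $\Pi_q(\sqrt v)$ is convex and nondecreasing in $y$, and hence convex and nonincreasing in $v$. Jensen's inequality gives $\kappa\ge n\,\Pi_q(\sigma)$. $\square$
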